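# OverSketch as a Patchwork: Spectral Guarantees and the Cost of Stragglers for Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** OverSketch discards different stragglers in different blocks of a matrix product, so its output is a patchwork of many sketched products. We ask what this does to the spectrum. For every straggler pattern independent of the sketch, the patchwork satisfies the optimal spectral-norm guarantee of a single sketch. The recently proved Nelson–Nguyen conjecture is a special case. Relative error, which Newton's method needs, behaves differently. If a random fraction $\zeta$ of the workers straggle, an $m\times m$ Hessian behaves as if its dimension were $m+\zeta\kappa\tau$, where $\kappa$ and $\tau$ are the norm and trace of the inverse of the block-scaled Hessian. We prove matching upper and lower bounds for incoherent inputs. One straggler per block can destroy positive definiteness, however large the sketch.

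**Keywords:** serverless computing, straggler mitigation, sparse embeddings, sketched Hessians

## 1 Introduction

On a serverless platform, a large matrix product is divided among thousands of small workers, a few of which finish very late. OverSketch, due to Gupta, Wang, Courtade and Ramchandran [1], avoids waiting for them. It compresses the factors $A$ and $B$ with $N+e$ independent Count-sketches and forms each block of the product from the first $N$ results to arrive.

Since different blocks lose different workers, the output is not $ASS^TB$ for one surviving sketch $S$. This affects the usual guarantees in different ways.

- Squared Frobenius errors add over blocks, so the Frobenius guarantee is unaffected, as observed in [1].
- Spectral bounds do not automatically pass to patchworks. An $m\times m$ Hadamard matrix and its negative have norm $\sqrt m$. The all-ones matrix is a patchwork of the two and has norm $m$.
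- A sketched Hessian $ASS^TA^T$ is always positive semidefinite. A patchwork of such matrices need not be, yet Hessians are the main application in [1] and [2].

Which spectral guarantees hold for the matrix that OverSketch actually returns?

### 1.1 Main Contributions

Let $d$ be the sketch dimension and $\theta$ the failure probability.

1. **Spectral error.** If both factors have stable rank at most $r$, then $d=O((r+\log\frac1\theta)/\epsilon^2)$ and $N=O(\log(2r/\theta)/\epsilon)$ suffice for error $\epsilon\|A\|_2\|B\|_2$. This holds for every fixed straggler pattern, with no dependence on $e$ or on the matrix dimensions. The bound in [1] requires $d=2r^2/(\epsilon^2\theta)$ for the same conclusion.
2. **Relative error.** Under random stragglers, the relative error of a Hessian has order $\sqrt{(m+\zeta\kappa\tau)/d}$. In the range specified in Corollary 4.2, this is sharp for each input with small leverage scores.
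3. **Conditioning.** For arbitrary patterns and condition number $\chi$, the leading error term is $\sqrt{(1+\zeta\chi^2)m/d}$, and it is attained. Hence no sketch dimension that is independent of the conditioning guarantees a positive definite output.

### 1.2 Related Work

The OverSketch matrix is the block construction of Kane and Nelson [3], also called SparseStack. Nelson and Nguyen [4] conjectured that it embeds any $r$-dimensional subspace with the parameters in item 1, and they showed that this dimension is necessary [5]. After progress including [6] and [7], Heidary [8] proved the conjecture. Cohen, Nelson and Woodruff [9] showed how to pass from embedding moment bounds to products of bounded stable rank. All these results use one sketch for the whole product.

The closest work in method is [8]. We take from it the idea of splitting multiplication by a sketch entry into raising and lowering operators on low-degree functions, with a bound additive in the rank and the degree. Related methods for general matrix concentration appear in [10]. The new step here is to dominate these operators separately for each row of the input (Lemma B.1), which permits arbitrary entrywise weights. General comparison theorems [7], [11], [12] can also be applied to patchworks, but their error terms involve the ambient dimension and the norms of the summands.

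In statistics, Chen, Gittens and Tropp [13] study a sample covariance under one fixed mask. Lounici [14] and Abdalla [15] study randomly missing coordinates. It is classical that covariances assembled from different subsamples can be indefinite [16]. Theorem 4.1 quantifies the corresponding effect for OverSketch.

Finally, OverSketched Newton [2] stops separately in each block (its Algorithm 2), but its embedding lemma (Lemma 6.1) concerns a single common sketch. Section 4 shows that the difference matters.

## 2 Preliminaries

Let $b$ be the block size, and put
$$K=N+e,\qquad d=Nb,\qquad \zeta=e/K .$$
The Count-sketches $S_1,\dots,S_K\in\mathbb R^{n\times b}$ have independent rows $\xi_{ks}$, each uniform on the $2b$ signed coordinate vectors. The matrices $Z_k=S_kS_k^T-I$ are centered and have zero diagonal.

Split $A\in\mathbb R^{m\times n}$ into blocks $A_i$ of $b$ rows, and $B\in\mathbb R^{n\times l}$ into blocks $B_j$ of $b$ columns.

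**Definition 2.1.** A *pattern* is a family of $N$-element sets $T_{ij}\subseteq[K]$. The output of OverSketch has blocks
$$\hat C_{ij}=\frac1N\sum_{k\in T_{ij}}A_iS_kS_k^TB_j .$$
In the *random pattern*, the $T_{ij}$ are uniform, mutually independent, and independent of the sketch.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms. The stable rank of $A$ is $\|A\|_F^2/\|A\|_2^2$. Its leverage scores are the diagonal entries of the orthogonal projection onto its row space. Logarithms are in base 2. The constants $c>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

## 3 Spectral Analysis: Arbitrary Straggler Patterns

In this section $A$ and $B$ have stable rank at most $r$, and $q=\log(2r/\theta)$ with $0<\theta<1$.

**Theorem 3.1.** *For every fixed pattern, with probability at least $1-\theta$,*
$$\|\hat C-AB\|_2\lesssim\|A\|_2\|B\|_2\left(\sqrt{\frac{r+q}{d}}+\frac rd+\frac qN\right).$$

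Taking $e=0$ and $B=A^T$ with orthonormal columns recovers the theorem of [8] up to constants. By [5], the resulting sketch dimension is optimal for large $n$.

Theorem 3.1 is the case $\omega=N^{-1/2}$, $\mu=1/N$ of the following statement.

**Theorem 3.2.** *Let $w_{xyk}$ be fixed real weights with $|w_{xyk}|\le\mu$ and $\sum_kw_{xyk}^2\le\omega^2$ for all $x,y$. Define*
$$X_{xy}=\sum_k w_{xyk}\,(AZ_kB)_{xy}.$$
*With probability at least $1-\theta$,*
$$\|X\|_2\lesssim\|A\|_2\|B\|_2\left(\omega\sqrt{\frac{r+q}{b}}+\mu\Big(\frac rb+q\Big)\right).$$

*Proof.* See Appendix B. ∎

The pattern may depend on $A$ and $B$ in any way. The theorem fails if it may depend on the sketch.

**Proposition 3.3.** *Let $A=B=I_m$ with $m\ge2b$, and let $1\le e\le N$. There is a pattern depending on the sketch for which $\mathbb E\|\hat C-AB\|_2\ge c\,\zeta m/b^{3/2}$, whatever the value of $d$.*

*Proof.* See Appendix C. ∎

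## 4 OverSketch for Hessians: Relative Error

Let $H=AA^T\succ0$ have $p=m/b$ blocks per side. Let $\hat H$ be the symmetric part of the output for the factors $A$ and $A^T$, and put
$$Y=H^{-1/2}\hat HH^{-1/2}-I .$$
Thus $\|Y\|_2\le\epsilon$ means $(1-\epsilon)H\preceq\hat H\preceq(1+\epsilon)H$. If $\lambda_{\min}(Y)<-1$, then $\hat H$ has a negative eigenvalue.

Let $H_0$ be the block-diagonal part of $H$, and define
$$G=H_0^{-1/2}HH_0^{-1/2},\qquad \kappa=\|G^{-1}\|_2,\qquad \tau=\operatorname{tr}G^{-1},\qquad m_*=m+\zeta\kappa\tau .$$
Since $\operatorname{tr}G=m$, we have $\kappa\ge1$ and $m\le\tau\le\kappa m$. Throughout this section, $1\le e\le N$, $d\ge m$ and $q=\log(2m/\theta)$.

### 4.1 Random Stragglers

**Theorem 4.1.** *Under the random pattern, the following hold.*

*(a) With probability at least $1-\theta$,*
$$\|Y\|_2\lesssim\sqrt{\frac{m_*\log(2/\theta)}{d}}+\frac{q^2\kappa\sqrt p}{N}.$$

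*(b) If the leverage scores of $A$ are at most $1/8$ and $2e\tau\ge\kappa m$, then with probability at least $c$,*
$$\lambda_{\min}(Y)\le-c\sqrt{m_*/d}.$$

*Proof.* See Appendix D. ∎

**Corollary 4.2.** *Under the random pattern, if the leverage scores are at most $1/8$ and $e\tau\ge\kappa m\log^4(2m)$, then*
$$\mathbb E\|Y\|_2\asymp\sqrt{\frac{m+\zeta\kappa\tau}{d}} .$$

*Proof.* Since $Nm_*\ge e\kappa\tau/2$,
$$\frac{\kappa\sqrt p}{N}\le\sqrt{\frac{2\kappa m}{e\tau}}\,\sqrt{\frac{m_*}{d}}.\tag{1}$$
Integrating (a) over $\theta$ gives the upper bound, and (b) gives the lower bound. ∎

At the critical dimension $d\asymp m_*/\epsilon^2$ with $\epsilon\le1$, we have $e\gtrsim\zeta^2\kappa p$. For a fixed straggler fraction, the condition on $e$ therefore holds there as soon as $p$ exceeds a constant multiple of $\log^4(2m)$.

### 4.2 Arbitrary Stragglers

**Theorem 4.3.** *Let $\chi$ be the condition number of $G$. For every fixed pattern, with probability at least $1-\theta$,*
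$$\|Y\|_2\lesssim\sqrt{\frac{(1+\zeta\chi^2)(m+q)}{d}}+\chi\Big(\frac md+\frac qN\Big).$$
*Conversely, let $p$ be even and $\chi\ge1$. There are an input with $H=G$ of condition number $\chi$ and a fixed pattern such that, with probability at least $c$,*
$$\lambda_{\min}(Y)\le-c\sqrt{(1+\zeta\chi^2)m/d}.$$

*Proof.* See Appendix E. ∎

In particular, take $e=1$. On this input, $\hat H$ has a negative eigenvalue with constant probability whenever $p\le N<c\chi\sqrt p$.

### 4.3 Comparison with Coding

In exact arithmetic, a MatDot code [17] applied to the sketched factors recovers one common sketched product from any $2N-1$ workers per block. Local product codes [18] restore missing results by decoding across blocks. Once a common product is recovered, the relative error does not depend on the conditioning. Corollary 4.2 thus tells when decoding pays: in its range, ignoring stragglers inflates the required sketch dimension by a factor of order $1+\zeta\kappa\tau/m$.

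## 5 Conclusion

Discarding different workers in different blocks costs only a constant factor in the optimal spectral guarantee, provided the choice is independent of the sketch. For Hessians, it replaces the dimension $m$ by $m+\zeta\kappa\tau$ and can destroy positive definiteness. Our proofs assume fully independent hashing. We have not optimized the constants, including the probability in the lower bounds.

## Appendix

### A. Low-Degree Test Functions

All probability spaces below are finite. For random vectors, write $\langle f,g\rangle=\mathbb Ef^Tg$ and $\|f\|^2=\langle f,f\rangle$.

The *basic variables* are the rows $\xi_{ks}$ and, for a random pattern, the indicators $\mathbf 1\{k\in T_{ij}\}$. A random vector has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ basic variables. For a random matrix $X$, define the seminorm
$$[X]_D=\sup\{\langle f,Xg\rangle:\ \|f\|,\|g\|\le1,\ \deg f,\deg g\le D\}.$$

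**Lemma A.1.** *Suppose that the entries of $X$ have degree at most 3, that $[X]_{3\ell}\le\Lambda$ for an integer $\ell\ge1$, and that $\mathbb E\|X\|_F^2\le a\Lambda^2$. Then $\mathbb P(\|X\|_2>2\Lambda)\le a4^{-\ell}$.*

*Proof.* If $\deg g\le3\ell-3$, testing against $f=Xg$ gives $\|Xg\|\le\Lambda\|g\|$. The same holds for $X^T$. Apply this repeatedly to the columns of the alternating product $\cdots XX^TX$ with $\ell$ factors. We obtain $\mathbb E\operatorname{tr}(X^TX)^\ell\le\Lambda^{2\ell-2}\,\mathbb E\|X\|_F^2$. Markov's inequality finishes the proof. ∎

Now suppose the basic variables are independent, and partition them into groups called *sites*. Let $E_\sigma$ average over site $\sigma$, and let $Q_\sigma=I-E_\sigma$. These are commuting orthogonal projections that do not increase degree. A function of $D$ variables is annihilated by all but at most $D$ of the $Q_\sigma$. Joint diagonalization therefore gives
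$$\sum_\sigma\|Q_\sigma g\|^2\le D\|g\|^2\qquad\text{if }\deg g\le D.\tag{2}$$
If $\phi$ is centered and depends only on site $\sigma$, then $E_\sigma\phi E_\sigma=0$. So multiplication by $\phi$ splits as
$$\phi=\phi E_\sigma+E_\sigma\phi+Q_\sigma\phi Q_\sigma.\tag{3}$$

Let $\phi_\alpha$ be centered orthonormal functions, each depending on one site $\sigma(\alpha)$. Define $\partial_\alpha g=E_{\sigma(\alpha)}(\phi_\alpha g)$, whose adjoint is $\partial_\alpha^*h=\phi_\alpha E_{\sigma(\alpha)}h$. By Bessel's inequality,
$$\sum_{\alpha:\,\sigma(\alpha)=\sigma}\|\partial_\alpha g\|^2\le\|Q_\sigma g\|^2.\tag{4}$$
The next lemma is a discrete analogue of the Skorokhod isometry.

**Lemma A.2.** *For any random vectors $h_\alpha$,*
$$\Big\|\sum_\alpha\partial_\alpha^*h_\alpha\Big\|^2\le\sum_\alpha\|h_\alpha\|^2+\sum_{\alpha,\beta}\langle\partial_\beta h_\alpha,\partial_\alpha h_\beta\rangle .$$

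*Proof.* Expand the left side. Operators at different sites commute, so pairs $\alpha,\beta$ at different sites contribute equally to both sides. Pairs at a common site contribute $\sum_\alpha\|E_{\sigma(\alpha)}h_\alpha\|^2$ to the left. By Cauchy–Schwarz and (4), they contribute at least $-\sum_\alpha\|Q_{\sigma(\alpha)}h_\alpha\|^2$ to the last sum. Now use $\|h\|^2=\|E_\sigma h\|^2+\|Q_\sigma h\|^2$. ∎

Finally, the entries of $Z_k$ above the diagonal are uncorrelated and have variance $1/b$. Hence, for a fixed matrix $M$,
$$b\,\mathbb E\langle Z_k,M\rangle_F^2=\|M\|_F^2+\operatorname{tr}M^2-2\sum_sM_{ss}^2\le2\|M\|_F^2.\tag{5}$$

### B. Proof of Theorem 3.2

By scaling, assume $\|A\|_2,\|B\|_2\le1$ and $\|A\|_F^2,\|B\|_F^2\le r$. For $D\ge1$ and $\rho=(r+D)/b$, we prove
$$[X]_D\le12\big(\omega\sqrt\rho+\mu\rho+\mu D\big).\tag{6}$$
By (5), $\mathbb E\|X\|_F^2\le2\omega^2r^2/b$. The theorem then follows from Lemma A.1 with $a=r$ and $\ell=\lceil q\rceil$.

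For operators on a Hilbert space, write
$$\Psi\triangleleft(L,R)\quad\text{if}\quad\begin{pmatrix}L&\Psi\\ \Psi^*&R\end{pmatrix}\succeq0 .$$
This implies $\langle f,\Psi g\rangle^2\le\langle f,Lf\rangle\langle g,Rg\rangle$ and $\Psi^*\triangleleft(R,L)$. The relation is preserved by sums, by compression to a subspace, and by tensor products. The last case holds because the new block matrix is a principal submatrix of a Kronecker product. For $L,R\succ0$, we always have $\Psi\triangleleft(L,\Psi^*L^{-1}\Psi)$ and $\Psi\triangleleft(\Psi R^{-1}\Psi^*,R)$.

Index the columns of the sketch by $\gamma=(k,j)\in[K]\times[b]$, and write $\xi_{s\gamma}$ for coordinate $j$ of $\xi_{ks}$. Let $u_{x\gamma}$ be multiplication by $\sum_sA_{xs}\xi_{s\gamma}$.

**Lemma B.1.** *There is a splitting $u_{x\gamma}=u^+_{x\gamma}+\tilde u_{x\gamma}$ such that, after compression to the functions of degree at most $D$:*

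1. *$u^+_{x\gamma}\triangleleft(M_{x\gamma},P_x)$, where $\sum_\gamma M_{x\gamma}\preceq I$ and $\sum_xP_x\preceq\rho I$.*
2. *$\tilde u_{x\gamma}\triangleleft(I,V_{x\gamma})$, where $\sum_{x,\gamma}V_{x\gamma}\preceq DI$.*
3. *$\tilde u_{x\gamma}\triangleleft(b^{-1}I+W_\gamma,R_{x\gamma})$, where $W_\gamma\succeq0$, $\sum_\gamma W_\gamma\preceq2DI$ and $\sum_xR_{x\gamma}\preceq2I$.*

*Proof.* Take each row $\xi_{ks}$ as a site, with orthonormal functions $\phi_{s\gamma}=\sqrt b\,\xi_{s\gamma}$. Put $\psi_{s\gamma}=Q_{ks}\xi_{s\gamma}Q_{ks}$ and
$$u^-_{x\gamma}=b^{-1/2}\sum_sA_{xs}\partial_{s\gamma},\qquad u^+_{x\gamma}=(u^-_{x\gamma})^*,\qquad u^0_{x\gamma}=\sum_sA_{xs}\psi_{s\gamma}.$$
By (3), $u=u^++u^-+u^0$. Set
$$\tilde u_{x\gamma}=u^-_{x\gamma}+u^0_{x\gamma}=\sum_sA_{xs}\xi_{s\gamma}Q_{ks}.$$
We work on the whole function space and compress at the end. We repeatedly use $\sum_x\|\sum_sA_{xs}g_s\|^2\le\sum_s\|g_s\|^2$. Zero rows of $A$ can be ignored.

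*Part 1.* Define
$$P_x=b^{-1}\Big(\sum_sA_{xs}^2\Big)I+\sum_\gamma(u^-_{x\gamma})^*u^-_{x\gamma}.$$
Apply Lemma A.2 with $h_{s\gamma}=b^{-1/2}A_{xs}h_\gamma$. Its last sum equals $\sum_{\gamma,\gamma'}\langle u^-_{x\gamma'}h_\gamma,u^-_{x\gamma}h_{\gamma'}\rangle$, which is at most $\sum_{\gamma,\gamma'}\|u^-_{x\gamma'}h_\gamma\|^2$. Therefore
$$\Big\|\sum_\gamma u^+_{x\gamma}h_\gamma\Big\|^2\le\sum_\gamma\langle h_\gamma,P_xh_\gamma\rangle .$$
So the row of operators $(u^+_{x\gamma}P_x^{-1/2})_\gamma$ is a contraction. Consequently $M_{x\gamma}=u^+_{x\gamma}P_x^{-1}(u^+_{x\gamma})^*$ satisfies $\sum_\gamma M_{x\gamma}\preceq I$. For $\deg g\le D$, (2) and (4) give
$$\sum_x\langle g,P_xg\rangle\le\frac rb\|g\|^2+\frac1b\sum_{s,\gamma}\|\partial_{s\gamma}g\|^2\le\rho\|g\|^2 .$$

*Part 2.* Take $V_{x\gamma}=\tilde u_{x\gamma}^*\tilde u_{x\gamma}$. Each $\xi_{ks}$ is a unit vector, so for $\deg g\le D$,
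$$\sum_{x,\gamma}\|\tilde u_{x\gamma}g\|^2\le\sum_{s,\gamma}\|\xi_{s\gamma}Q_{ks}g\|^2=\sum_{k,s}\|Q_{ks}g\|^2\le D\|g\|^2 .$$

*Part 3.* Fix $\gamma$ and let $\nu_\gamma=\sum_s\partial_{s\gamma}^*\partial_{s\gamma}$. From $\partial_{s\gamma}^2=0$ and $\partial_{s\gamma}\partial_{s\gamma}^*\partial_{s\gamma}=\partial_{s\gamma}$, we get $\partial_{s\gamma}\nu_\gamma=(I+\nu_\gamma)\partial_{s\gamma}$. Testing on eigenvectors of $\nu_\gamma$ shows that $\sum_s\partial_{s\gamma}^*(I+\nu_\gamma)^{-1}\partial_{s\gamma}$ is the projection onto the range of $\nu_\gamma$. Hence in
$$u^-_{x\gamma}\triangleleft\Big(b^{-1}(I+\nu_\gamma),\ \ b\,(u^-_{x\gamma})^*(I+\nu_\gamma)^{-1}u^-_{x\gamma}\Big),$$
the right members sum over $x$ to at most $I$.

For fixed $\gamma$, the $\psi_{s\gamma}$ are commuting self-adjoint operators, so we may treat them as scalars in a joint eigenbasis. With the convention $0/0=0$,
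$$u^0_{x\gamma}\triangleleft\Big(\sum_s\psi_{s\gamma}^2,\ \ (u^0_{x\gamma})^2\Big/\sum_s\psi_{s\gamma}^2\Big),$$
and again the right members sum over $x$ to at most $I$.

Add the two relations and set $W_\gamma=b^{-1}\nu_\gamma+\sum_s\psi_{s\gamma}^2$. After compression, (2), (4) and the computation in Part 2 give $\sum_\gamma W_\gamma\preceq(D/b+D)I$. ∎

*Proof of (6).* We start with standard decoupling [19, Ch. 6]. For $J\subseteq[n]$, let $X^J$ retain only the terms $(Z_k)_{st}$ with $s\in J$ and $t\notin J$. Since $Z_k$ has zero diagonal, $X$ is four times the average of $X^J$ over all $J$. So $[X]_D\le4\max_J[X^J]_D$.

Fix $J$. The function space is the tensor product of the spaces generated by the rows in $J$ and by the rows outside $J$. A function of degree at most $D$ lies in the tensor product of their subspaces of degree at most $D$.

Apply Lemma B.1 to the columns of $A$ in $J$, obtaining $u_{x\gamma}$. Apply it also to the columns of $B^T$ outside $J$, obtaining $v_{y\gamma}$ with primed dominating operators. Write $w_{xy\gamma}=w_{xyk}$. Since $v_{y\gamma}$ is self-adjoint,
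$$X^J_{xy}=\sum_\gamma w_{xy\gamma}\,(u^+_{x\gamma}+\tilde u_{x\gamma})\otimes(v^+_{y\gamma}+\tilde v_{y\gamma})^* .$$

If $\Psi_{xy\gamma}\triangleleft(L_{xy\gamma},R_{xy\gamma})$ and $\|f\|,\|g\|\le1$, Cauchy–Schwarz over all three indices gives
$$\Big(\sum_{x,y,\gamma}w_{xy\gamma}\langle f_x,\Psi_{xy\gamma}g_y\rangle\Big)^2\le\max_x\Big\|\sum_{y,\gamma}w_{xy\gamma}^2L_{xy\gamma}\Big\|_2\cdot\max_y\Big\|\sum_{x,\gamma}R_{xy\gamma}\Big\|_2 .$$
Lemma B.1 bounds the two factors as follows.

| $\Psi_{xy\gamma}$ | $L_{xy\gamma}$ | $R_{xy\gamma}$ | First factor | Second factor |
|---|---|---|---|---|
| $u^+\otimes(v^+)^*$ | $M_{x\gamma}\otimes P'_y$ | $P_x\otimes M'_{y\gamma}$ | $\mu^2\rho$ | $\rho$ |
| $\tilde u\otimes(v^+)^*$ | $(b^{-1}I+W_\gamma)\otimes P'_y$ | $R_{x\gamma}\otimes M'_{y\gamma}$ | $(\omega^2+2\mu^2D)\rho$ | $2$ |
| $\tilde u\otimes\tilde v^*$ | $I\otimes V'_{y\gamma}$ | $V_{x\gamma}\otimes I$ | $\mu^2D$ | $D$ |

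In the middle row, the first factor is summed over $\gamma$ before $y$, using $\sum_\gamma w_{xy\gamma}^2\le b\omega^2$. The second factor is summed over $x$ before $\gamma$. The remaining term $u^+\otimes\tilde v^*$ is the adjoint of the middle case with the two inputs exchanged. Hence
$$[X^J]_D\le\mu\rho+\mu D+2\sqrt{2\rho(\omega^2+2\mu^2D)}\le3\big(\omega\sqrt\rho+\mu\rho+\mu D\big).\qquad∎$$

### C. Proof of Proposition 3.3

Let $p=m/b$. For $i\ne j$, let $s_k$ be the sum of the entries in block $(i,j)$ of $Z_k$. Given the hash locations, $s_k$ is a bilinear form in independent signs with $\nu$ unit coefficients, where $\nu$ counts collisions. The $b^2$ collision events are pairwise independent and have probability $1/b$. So $\mathbb Es_k=0$, $\mathbb Es_k^2=b$ and $\mathbb Es_k^4\le9\,\mathbb E\nu^2\le18b^2$.

Hölder's inequality gives $\mathbb E|s_k|\ge c\sqrt b$. By Jensen's inequality, $\mathbb E\max(s_1,s_2)=\frac12\mathbb E|s_1-s_2|\ge\frac12\mathbb E|s_1|$.

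In every off-diagonal block and for each $t\le e$, discard whichever of the workers $2t-1$ and $2t$ has the smaller sum. Use fixed sets in the diagonal blocks. Then
$$\mathbb E\|\hat C-I\|_2\ge\frac{\mathbb E\,\mathbf 1^T(\hat C-I)\mathbf 1}{m}\gtrsim\frac{p(p-1)e\sqrt b}{Nm}\gtrsim\frac{\zeta m}{b^{3/2}}.\qquad∎$$

### D. Proof of Theorem 4.1

Replacing $A$ by $H_0^{-1/2}A$ transforms $H$ and $\hat H$ by the same congruence. This preserves the eigenvalues of $Y$ and the leverage scores. So assume $A_iA_i^T=I$ and $H=G$. Put $F=G^{-1/2}$. Then $\|F\|_2^2=\kappa$, $\|F\|_F^2=\tau$, and $U=FA$ has orthonormal rows.

With $\Gamma_{ijk}=A_iZ_kA_j^T$, we have
$$Y=Y_0+\tfrac12F(\Delta+\Delta^T)F,\tag{7}$$
where
$$Y_0=\frac1K\sum_kUZ_kU^T,\qquad \Delta_{ij}=\sum_k\Big(\frac{\mathbf 1\{k\in T_{ij}\}}N-\frac1K\Big)\Gamma_{ijk}.$$
The weights in $\Delta_{ij}$ are at most $1/N$ in absolute value, and their squares sum to $\zeta/N$. Given the sketch, the blocks $\Delta_{ij}$ are independent and centered. Thus for fixed $M$,
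$$\mathbb E\langle\Delta,M\rangle_F^2=\frac\zeta N\sum_{i,j}\mathbb E\langle Z_1,A_i^TM_{ij}A_j\rangle_F^2\le\frac{2\zeta}d\|M\|_F^2.\tag{8}$$

The term $\sqrt{\zeta\kappa\tau/d}$ is what Chevet's inequality [19, Ch. 8] would give if $\Delta$ had independent Gaussian entries. The next lemma obtains it for the actual matrix.

**Lemma D.1.** *For $D\ge1$,*
$$[F\Delta F]_D\lesssim\sqrt{\frac{\zeta\kappa(\tau+D\kappa)}{d}}+\frac{D^2\kappa\sqrt p}{N}.$$

*Proof.* Let $f,g$ have norm at most 1 and degree at most $D$.

*Step 1: independent signs.* Generate each $T_{ij}$ independently as follows. Choose distinct indices $a_1,a_1',\dots,a_e,a'_e\in[K]$ uniformly, which is possible because $e\le N$. Choose independent uniform signs $\eta_1,\dots,\eta_e$. Discard $a_t'$ if $\eta_t=1$, and discard $a_t$ otherwise.

The set $T_{ij}$ is uniform. Given $T_{ij}$, the retained partners form a uniform $e$-subset of it. Hence
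$$\mathbb E\Big[\sum_t\eta_t(\Gamma_{ija_t}-\Gamma_{ija'_t})\ \Big|\ \text{pattern, sketch}\Big]=\frac eN\sum_{k\in T_{ij}}\Gamma_{ijk}-\sum_{k\notin T_{ij}}\Gamma_{ijk}=K\Delta_{ij}.$$

Substitute this into $\langle f,F\Delta Fg\rangle$ and condition on all the indices. Each indicator is now a function of at most one sign. So $f$ and $g$ have degree at most $D$ in the independent variables $(\xi,\eta)$. Treat the $a_t$ and the $a'_t$ separately, and apply Cauchy–Schwarz when averaging over the indices. At the cost of a factor 2, it suffices to bound $[\sum_kF\Theta_kF]_D$, where
$$(\Theta_k)_{ij}=K^{-1}\,\mathbf 1\{k\in J_{ij}\}\,\eta_{ijk}\Gamma_{ijk},$$
the $J_{ij}$ are fixed $e$-element sets, and the $\eta_{ijk}$ are independent signs.

Let site $k$ consist of $S_k$ and all the signs $\eta_{ijk}$. Split $\Theta_k=\Theta_kE_k+E_k\Theta_k+Q_k\Theta_kQ_k$ as in (3). Put $h=Fg$ and $h'=Ff$, so that $\|h\|^2,\|h'\|^2\le\kappa$.

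*Step 2: the first two parts.* Expand $\Theta_k=\sum_{\sigma(\alpha)=k}\phi_\alpha M_\alpha$ with centered orthonormal $\phi_\alpha$ and deterministic matrices $M_\alpha$. Put $\delta=2\zeta/d$. Independence of the signs and (5) give
$$\sum_\alpha\langle M_\alpha,M\rangle_F^2=\sum_k\mathbb E\langle\Theta_k,M\rangle_F^2\le\frac{2e}{K^2b}\|M\|_F^2\le\delta\|M\|_F^2.\tag{9}$$
By duality, $\|\sum_\alpha t_\alpha M_\alpha\|_F^2\le\delta\sum_\alpha t_\alpha^2$ for all scalars $t_\alpha$.

Apply Lemma A.2 to $\sum_kF\Theta_kE_kh=\sum_\alpha\partial_\alpha^*(FM_\alpha h)$. Using (9) once for each row of $F$, the first sum in that lemma is
$$\sum_\alpha\|FM_\alpha h\|^2\le\delta\tau\|h\|^2 .$$
For the second sum, let $z_{yy'}$ be column $y$ of the random matrix $\sum_\alpha(\partial_\alpha h_{y'})M_\alpha$. Rearranging gives
$$\sum_{\alpha,\beta}\langle FM_\alpha\partial_\beta h,FM_\beta\partial_\alpha h\rangle=\sum_{y,y'}\langle Fz_{yy'},Fz_{y'y}\rangle\le\kappa\sum_{y,y'}\|z_{yy'}\|^2 .$$
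By the dual form of (9), followed by (4) and (2), this is at most $\kappa\delta\sum_\alpha\|\partial_\alpha h\|^2\le\kappa\delta D\|h\|^2$.

So the first part contributes at most $\sqrt{\delta\kappa(\tau+D\kappa)}$. The second part obeys the same bound by transposition.

*Step 3: the third part.* Now let $h'_i$ and $h_j$ denote blocks of length $b$. We must bound
$$\frac1K\sum_{i,j}\sum_{k\in J_{ij}}\langle Q_kh'_i,\ \eta_{ijk}\Gamma_{ijk}Q_kh_j\rangle .$$
Let $E_{ijk}$ average over $\eta_{ijk}$ alone, and let $Q_{ijk}=I-E_{ijk}$. Both commute with $\Gamma_{ijk}$. Moreover
$$\eta_{ijk}=Q_{ijk}\eta_{ijk}E_{ijk}+E_{ijk}\eta_{ijk}Q_{ijk},\qquad Q_{ijk}Q_k=Q_{ijk}.$$
Inequality (6) with $r=b$ and $\omega=\mu=1$ gives $[\Gamma_{ijk}]_D\le60D$. Applying it conditionally on the signs bounds each summand by
$$60D\big(\|Q_{ijk}h'_i\|\,\|Q_kh_j\|+\|Q_kh'_i\|\,\|Q_{ijk}h_j\|\big).$$
By (2), $\sum_{i,j,k}\|Q_{ijk}h'_i\|^2\le D\kappa$ and $\sum_{i,j,k}\|Q_kh_j\|^2\le pD\kappa$. The same bounds hold with the roles exchanged. By Cauchy–Schwarz, the third part is at most $120D^2\kappa\sqrt p/K$. ∎

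*Proof of (a).* Theorem 3.2 with $r=m$, together with $d\ge m$, gives
$$\|Y_0\|_2\lesssim\sqrt{m\log(2/\theta)/d}+q/N$$
with probability at least $1-\theta/2$.

By (8), $\mathbb E\|F\Delta F\|_F^2\le2\zeta\tau^2/d$. Apply Lemmas A.1 and D.1 with $a=\tau/\kappa\in[1,m]$ and $D=3\lceil\log(2a/\theta)\rceil$. Then $D\lesssim q$ and $\tau+D\kappa\lesssim\tau\log(2/\theta)$. Adding the two bounds in (7) proves (a). ∎

*Proof of (b).* Put $\epsilon_*=\sqrt{m_*/d}$, and fix a unit vector $x$ with $\|Fx\|_2^2=\kappa$. We first show that
$$\mathbb E\|Yx\|_2^2\ge\epsilon_*^2/4.\tag{10}$$
The two terms of (7) are uncorrelated, because $\Delta$ is centered given the sketch. Let $y$ range over an orthonormal basis of $\mathbb R^m$. By the leverage assumption, every $v$ in the row space of $A$ satisfies $v_s^2\le\|v\|_2^2/8$. Hence (5) gives
$$\mathbb E(y^TY_0x)^2\ge\frac{3}{4Kb}\ge\frac1{4d}.$$

For the second term, put $x_i=A_i^T(Fx)_i$, $y_i=A_i^T(Fy)_i$ and $M^{ij}=y_ix_j^T+x_iy_j^T$. By (8) and (5), the variance of $\frac12y^TF(\Delta+\Delta^T)Fx$ is
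$$\frac{\zeta}{4d}\sum_{i,j}\Big(\|M^{ij}\|_F^2+\operatorname{tr}\big[(M^{ij})^2\big]-2\sum_s(M^{ij}_{ss})^2\Big).$$
The three sums satisfy
$$\sum_{i,j}\|M^{ij}\|_F^2=2\kappa\|Fy\|_2^2+2\Big(\sum_ix_i^Ty_i\Big)^2,$$
$$\sum_{i,j}\operatorname{tr}\big[(M^{ij})^2\big]=2\sum_{i,j}(x_i^Ty_j)^2+2\Big\|\sum_ix_iy_i^T\Big\|_F^2\ge0,$$
$$\sum_{i,j,s}(M^{ij}_{ss})^2\le4\sum_{i,j,s}(x_i)_s^2(y_j)_s^2\le\tfrac12\kappa\|Fy\|_2^2 .$$
So the variance is at least $\zeta\kappa\|Fy\|_2^2/(4d)$. Summing both contributions over $y$ proves (10).

Next, (6) applied conditionally on the pattern gives $[Y_0]_6\lesssim\sqrt{m/d}$, since $1/N\le m/d\le1$. Lemma D.1, inequality (1) and the assumption $2e\tau\ge\kappa m$ then give $[Y]_6\lesssim\epsilon_*$. The entries of $Y$ have degree at most 3, so
$$\mathbb E\|Yx\|_2^2\lesssim\epsilon_*^2,\qquad \mathbb E\|Y^2x\|_2^2\lesssim\epsilon_*^4 .$$

Draw $Y$, and then draw an eigenvalue $\lambda$ of $Y$ with probability equal to the squared length of the projection of $x$ onto its eigenspace. Then $\mathbb E\lambda^j=\mathbb E\,x^TY^jx$. Thus $\mathbb E\lambda=0$, $\mathbb E\lambda^2\asymp\epsilon_*^2$ and $\mathbb E\lambda^4\lesssim\epsilon_*^4$.

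Hölder's inequality gives $\mathbb E\max(-\lambda,0)=\frac12\mathbb E|\lambda|\gtrsim\epsilon_*$. By the Paley–Zygmund inequality, $\lambda\le-c\epsilon_*$ with probability at least $c$. Since $\lambda_{\min}(Y)\le\lambda$, part (b) follows. ∎

### E. Proof of Theorem 4.3

The normalization and the decomposition (7) apply to any pattern. Use Theorem 3.2 for $\Delta$ with $r=m$, $\omega^2=\zeta/N$ and $\mu=1/N$. Since $\|F\|_2^2\|A\|_2^2=\chi$, with probability at least $1-\theta/2$,
$$\|F\Delta F\|_2\lesssim\chi\Big(\sqrt{\frac{\zeta(m+q)}{d}}+\frac md+\frac qN\Big).$$
Adding the bound of Theorem 3.2 for $Y_0$ proves the first claim.

For the converse, let $\alpha=(\chi-1)/(\chi+1)$ and
$$G=I_{p/2}\otimes\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix}\otimes I_b,\qquad A=\frac1{\sqrt8}\big[\,G^{1/2}\ \cdots\ G^{1/2}\,\big]\in\mathbb R^{m\times8m}.$$
Then $H=G$ has condition number $\chi$, and every leverage score equals $1/8$. Also $\kappa=(\chi+1)/2$ and $\tau\ge\kappa m/2$. So Theorem 4.1(b) applies for every $1\le e\le N$, with $m_*\ge(1+\zeta\chi^2/8)m$. Its conclusion holds on average over patterns, and hence for some fixed pattern. ∎
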